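# Polynomial-Delay Vertex Enumeration at Gas Network Nodes of Any Degree with Connected Flow Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin and Möller compute the vertices of the polyhedron that couples the piecewise linear models of the segments at a node of a gas network. Their algorithm is polynomial only when the degree of the node is fixed. We list these vertices with polynomial delay and polynomial space for arbitrary degree, provided that the flows a segment admits at any given pressure form an interval. For arbitrary data we obtain polynomial delay after a preprocessing step that takes $\sqrt\kappa$ times polynomial time and space. Here $\kappa$ is the product, over the segments, of the largest number of such intervals. No non-degeneracy assumption is needed, and the pressure may be replaced by any fixed number of shared quantities. Unless $\mathsf P=\mathsf{NP}$, the preprocessing cannot be made polynomial for all data.

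**Keywords:** Gas Optimisation, Piecewise Linear Functions, Vertex Enumeration, Polynomial Delay, Cutting Planes

## 1 Introduction

The pipes and compressors of a gas network obey nonlinear laws. A common approach replaces each law by a piecewise linear function on a triangulated grid and solves the resulting model by branch-and-cut. Cuts can be obtained by treating all segments at one node together, since they share the node pressure and their flows must balance.

Martin and Möller [1] introduced the non-convex polyhedron $P$ that describes this situation; see also Martin, Möller and Moritz [2]. Their main theorem [1, Theorem 5] obtains the vertex set $V$ of $P$ by solving a linear system for every admissible small set of grid points. With $d$ segments of $n$ grid points each, at least $n^d$ systems are solved, however few vertices there are.

In this paper we give an algorithm with total running time

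$$(\sqrt\kappa+|V|)\cdot\operatorname{poly}(s),$$

where $s$ is the input length and the polynomial does not depend on $d$. The parameter $\kappa$ measures the gaps in the flow ranges of the segments. It is at most the number of combinations of grid cells. It equals $1$ for monotone pipe laws on rectangular grids and for compressors with convex operating domains. When $\kappa=1$, the vertices appear without repetition, with polynomial delay and in polynomial space. Exact separation can be done within the same total time.

Liers and Merkert [3] study inequalities for related piecewise linearised flow models. Vertex enumeration with polynomial delay is known for simple polytopes [4] and for 0/1-polytopes [5], but $\operatorname{conv}P$ need not belong to either class. The closest result we know is due to Reimers and Stougie [6]. They list the vertices of a polytope $\{x:Ax=b,\ x\ge0\}$ of fixed branch-width $w$ in time $|V|^{2w}$ times a polynomial. Their theorem concerns convex polytopes, so it does not include the set conditions of $P$, and it gives neither polynomial delay nor polynomial space. Following all edges is also too slow for our purpose, because $P$ can have more than $|V|^2/4$ edges (Example 12).

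## 2 The Polyhedron

Consider a node with $d$ segments. Segment $i$ has a finite set $N^i$ of grid points, and these sets are pairwise disjoint. The set $N^i$ is covered by $n_i$ given non-empty subsets, called *cells*. For a pipe the cells are the triangles of a triangulation, but we allow arbitrary subsets.

Each grid point $j$ has a pressure $p_j\in\mathbb Q^k$ and a flow $q_j\in\mathbb Q$. We reverse the sign of the flows on outgoing segments. The integer $k\ge1$ is fixed. The model of [1] has $k=1$, and larger $k$ allows further shared quantities such as a temperature.

A *state* of segment $i$ is a vector $\mu\in\mathbb R^{N^i}$ with $\mu\ge0$ and $\sum_j\mu_j=1$ whose support lies in a cell. The last requirement is the *set condition*. The pressure and flow of $\mu$ are $p(\mu)=\sum_j\mu_jp_j$ and $q(\mu)=\sum_j\mu_jq_j$. The polyhedron of the node is

$$P=\Big\{(\lambda^1,\dots,\lambda^d)\ \Big|\ \lambda^i\text{ is a state of segment }i,\quad p(\lambda^1)=\dots=p(\lambda^d),\quad \sum_{i=1}^d q(\lambda^i)=0\Big\}.$$

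It is a finite union of polytopes. We write $V$ for the vertex set of $\operatorname{conv}P$. Setting all flows to zero gives the variant without flow conservation.

The *flow range* of segment $i$ at pressure $\pi$ is

$$I_i(\pi)=\{q(\mu)\mid \mu\text{ is a state of segment }i,\ p(\mu)=\pi\}.$$

Each cell contributes a compact interval, possibly empty. Let $\kappa_i$ be the largest number of connected components of $I_i(\pi)$ over all $\pi$, and put

$$\kappa=\kappa_1\cdots\kappa_d\le n_1\cdots n_d.$$

**Example 1.** Let $k=1$.

(a) Suppose the cells triangulate a convex domain in which node pressure and flow are coordinates. Then $\kappa_i=1$. This covers outgoing pipes on rectangular grids and compressors with convex operating domains.

(b) Consider an ingoing pipe on a rectangular grid in the inlet pressure $u$ and the flow $q$, with every rectangle cut by a diagonal. Suppose the grid values of the outlet pressure do not increase with $q$. Every triangle has a side parallel to the $q$-axis, so the continuous interpolant $f$ does not increase with $q$ either. A flow $q$ is possible at outlet pressure $\pi$ exactly when $\min_u f(u,q)\le\pi\le\max_u f(u,q)$. Both bounds are monotone in $q$, so $\kappa_i=1$.

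(c) Adding one cell to such a segment, for instance to model a machine that is switched off, gives $\kappa_i\le2$.

### Notation

"Polynomial" means bounded by a polynomial in the input length $s$ that depends only on $k$. We count bit operations on a random access machine. To *list* a set is to output each element exactly once. The *delay* is the longest time before the first output, between consecutive outputs, or after the last output. A preprocessing step, when mentioned, is counted separately.

A *piece* of a segment is a non-empty subset $S$ of one of its cells with $|S|\le k+2$. There are polynomially many pieces. For any non-empty set $S$ of grid points put

$$C(S)=\operatorname{conv}\{p_j\mid j\in S\},\qquad F(S)=\operatorname{aff}\{p_j\mid j\in S\},\qquad e(S)=|S|-1-\dim F(S).$$

For $\pi\in F(S)$, the real vectors supported in $S$ with sum $1$ and pressure $\pi$ form an affine space of dimension $e(S)$.

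We call $S$ *rigid* if $e(S)=0$. This space then consists of the single vector $\mu(S,\pi)$ of barycentric coordinates of $\pi$. Both $\mu(S,\pi)$ and its flow $q(S,\pi)$ are affine functions of $\pi\in F(S)$.

## 3 The Problem

We want to list $V$ without examining all combinations of pieces. We start from the vertex criterion behind [1, Theorem 5], in the following form.

For $\lambda\in P$, let $E(\lambda)$ be the affine space of all real vectors that vanish outside the support of $\lambda$ and whose $d$ blocks each have sum $1$ and share a common pressure. The *total flow* of such a vector is the sum of the flows of its blocks.

**Lemma 2.** *Let $\lambda\in P$ have block supports $S^1,\dots,S^d$. Then*

$$\dim E(\lambda)=\dim\bigcap_{i=1}^d F(S^i)+\sum_{i=1}^d e(S^i).\tag{1}$$

*The point $\lambda$ is a vertex if and only if either $\dim E(\lambda)=0$, or $\dim E(\lambda)=1$ and the total flow is not constant on $E(\lambda)$.*

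*Proof.* The common pressure maps $E(\lambda)$ onto $\bigcap_iF(S^i)$, with fibres of dimension $\sum_ie(S^i)$. This gives (1).

The stated condition says that $\lambda$ is the only point of $E(\lambda)$ with total flow zero. If $\lambda'$ is another such point, then $\lambda\pm\varepsilon(\lambda'-\lambda)\in P$ for small $\varepsilon>0$, so $\lambda\notin V$. Conversely, if $\lambda$ is a convex combination of points of $P$ with positive weights, then all these points lie in $E(\lambda)$ and have total flow zero. ∎

In particular, a vertex is determined by its supports. They are pieces, and at most one of them is not rigid.

### 3.1 Listing the vertices

We first explain the idea for $k=1$. At some vertices the support of one segment fixes the pressure, and only the flow equation remains. At all other vertices each segment lies on an edge of its grid. The total flow along these edges is an affine function on a pressure interval $[L,R]$, and the vertex lies where this function changes sign.

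A sign change imposes two opposing knapsack inequalities on the choice of edges, so a search for it meets dead ends. We arrange the search so that its unsuccessful work can be charged to vertices of the first kind at pressure $L$. These vertices are output while the search continues.

The following definition describes both kinds for general $k$. For distinct $L,R\in\mathbb R^k$, write $[L,R]$ and $(L,R)$ for the closed and open straight intervals between them. A piece $S$ *spans* $[L,R]$ if it is rigid and $(L,R)\subseteq\operatorname{relint}C(S)$.

**Definition 3.** A *frame* $\varphi$ consists of a non-empty set $J$ of at most $k+1$ segments and a piece $T^i$ of segment $i$ for each $i\in J$. Its *base* is $\bigcap_{i\in J}C(T^i)$.

(a) A *point frame* is a frame whose base is a single point. For it we put

$$U(\varphi)=\{\lambda\in V\mid \operatorname{supp}\lambda^i\subseteq T^i\text{ for all }i\in J\}.$$

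(b) A *line frame* is a frame whose base is an interval $[L,R]$ spanned by every $T^i$, together with a choice of which end is $L$. A segment $i\in J$ has the single *option* $T^i$. The options of a segment $i\notin J$ are all its pieces that span $[L,R]$.

For an option $S$ put $a(S)=q(S,L)$ and $b(S)=q(S,R)$. A *selection* $x=(x_1,\dots,x_d)$ consists of one option per segment. It is *crossing* if

$$a(x):=\sum_ia(x_i)>0>\sum_ib(x_i)=:b(x).$$

In that case exactly one $\pi\in(L,R)$ satisfies $\sum_iq(x_i,\pi)=0$. The point $\lambda(x)=(\mu(x_i,\pi))_{i=1}^d$ lies in $P$ and has supports $x_1,\dots,x_d$. We put

$$W(\varphi)=\{\lambda(x)\mid x\text{ is crossing}\}.$$

Finally, $\varphi_L$ is the frame obtained by replacing each $T^i$ by $\operatorname{supp}\mu(T^i,L)$.

**Algorithm 4.**

1. Determine all point frames and all line frames.
2. For each point frame $\varphi$, prepare the listing of $U(\varphi)$ given in Lemma 10.
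3. For each line frame $\varphi$, prepare the listing of $U(\varphi_L)\cup W(\varphi)$ given in Lemma 11.
4. Merge these listings by Lemma 7(b).

**Theorem 5.** *Fix $k$. For any number of segments and arbitrary cells and rational data, Algorithm 4 lists $V$ with polynomial delay after preprocessing in time $\sqrt\kappa\cdot\operatorname{poly}(s)$. It uses space $\sqrt\kappa\cdot\operatorname{poly}(s)$.*

*In particular, if every non-empty flow range is an interval, then $V$ is listed with polynomial delay and polynomial space.*

We prepare the proof with six lemmas. The first shows that the frames account for exactly the vertices.

**Lemma 6.**

(a) *For a line frame $\varphi$ we have $W(\varphi)\subseteq V$, and $\varphi_L$ is a point frame with base $\{L\}$.*

(b) *Every vertex lies in $U(\varphi)$ for some point frame or in $W(\varphi)$ for some line frame.*

*Proof.* (a) Let $\ell$ be the line through $L$ and $R$. It is contained in $F(S)$ for every option $S$. A point of $(L,R)$ lies in the relative interior of every $C(T^i)$, so it has a neighbourhood in $\bigcap_{i\in J}F(T^i)$ that is contained in the base. Hence this intersection equals $\ell$.

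For a crossing selection $x$, formula (1) now gives $\dim E(\lambda(x))=1$. The total flow takes the different values $a(x)$ and $b(x)$ on this line. Thus $\lambda(x)\in V$.

The base of $\varphi_L$ contains $L$ and is contained in $[L,R]$. Some barycentric coordinate of some $T^i$ vanishes at $L$, since otherwise the base of $\varphi$ would extend beyond $L$. This coordinate is affine and positive on $(L,R)$, so it is also positive at $R$. Therefore the base of $\varphi_L$ contains no other point.

(b) Let $\lambda\in V$ have supports $S^i$ and pressure $\pi$, and put $F=\bigcap_iF(S^i)$. By Lemma 2, $\dim F\le1$. Start with $\mathbb R^k$ and intersect with the spaces $F(S^i)$ in turn, keeping only those that lower the dimension. This gives a set $J_0$ with

$$|J_0|\le k-\dim F,\qquad \bigcap_{i\in J_0}F(S^i)=F.$$

If $\dim F=0$, the pieces $S^i$, $i\in J_0$, form a point frame $\varphi$ with $\lambda\in U(\varphi)$.

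If $\dim F=1$, all $S^i$ are rigid. Their barycentric coordinates are affine on $F$ and positive at $\pi$. They are therefore all non-negative precisely on an interval $[L,R]$ with $\pi\in(L,R)$, and they are all positive on $(L,R)$. Add to $J_0$ a segment with a coordinate vanishing at $L$ and a segment with a coordinate vanishing at $R$. With $T^i=S^i$ we obtain a frame with base $[L,R]$, and every $S^i$ spans this base.

The total flow is a non-constant affine function on $F$ that vanishes at $\pi$. For one of the two orientations, $x=(S^1,\dots,S^d)$ is thus crossing, and $\lambda=\lambda(x)$. ∎

The next two lemmas are variants of known techniques. The first extends the usual method for listing a union without repetition; see [7, Section 3.5]. A *blank* is a signal that a process emits in place of an output.

**Lemma 7.**

(a) *Let $\mathcal A$ and $\mathcal B$ be disjoint sets, and suppose $\mathcal A$ can be listed with delay $\delta$. Suppose a second process emits, with delay $\tau$, every element of $\mathcal B$ once and at most $\rho|\mathcal A|$ blanks, where $\rho\ge1$ is a known integer. Then $\mathcal A\cup\mathcal B$ can be listed with delay $\delta+O(\rho\tau)$.*

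(b) *Suppose polynomially many sets have listings with a common polynomial delay bound, and that membership of any listed element in any of the sets can be tested in polynomial time. Then their union can be listed with polynomial delay.*

*In both parts the space is that of the given processes together, plus counters and membership tests.*

*Proof.* (a) Run the second process and pass on its elements of $\mathcal B$. After every $\rho$-th blank, output the next element of $\mathcal A$. The bound on the blanks ensures that one is available. When the second process stops, finish the listing of $\mathcal A$. Between two outputs we resume the second process at most $\rho$ times and the first at most once.

(b) Add the sets one at a time. Let $\mathcal A$ be the union so far. In the listing of the next set, replace the members of $\mathcal A$ by blanks, and apply (a) with $\rho=1$. Each step adds a fixed polynomial to the delay. ∎

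The second is the meet-in-the-middle method of Horowitz and Sahni [8], applied to two inequalities.

**Lemma 8.** *Let $\Gamma_1,\dots,\Gamma_d$ be lists of polynomial encoding length whose entries carry two rationals $g$ and $h$. Suppose $\prod_i|\Gamma_i|\le\kappa$. After preprocessing in time and space $\sqrt\kappa\cdot\operatorname{poly}(s)$, the tuples $\gamma\in\prod_i\Gamma_i$ with*

$$\sum_ig(\gamma_i)\ge0\ge\sum_ih(\gamma_i)$$

*can be listed with polynomial delay. The same holds with both inequalities strict.*

*Proof.* We may assume $Z=\prod_i|\Gamma_i|>0$. Take the least $m\ge1$ with $\prod_{i\le m}|\Gamma_i|\ge\sqrt Z$. There are at most $|\Gamma_m|\sqrt Z$ left tuples, on the indices $i\le m$, and at most $\sqrt Z$ right tuples, on the other indices.

Sort the right tuples by decreasing $g$-sum and make them the leaves of a balanced binary tree. At each node store the least $h$-sum below it. For a given left tuple, the first inequality selects an initial run of leaves, which is a union of $O(1+\log Z)$ subtrees. Search these subtrees, entering a node only if its stored minimum satisfies the second inequality. This lists the partners of the left tuple with polynomial delay.

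During preprocessing, discard the left tuples that have no partner. Then go through the remaining ones in turn. ∎

We now treat the flow equation. For non-empty finite sets $B_i\subset\mathbb Q$ with $l_i=\min B_i$ and $u_i=\max B_i$, define

$$Y(B_1,\dots,B_d)=\Big\{y\in\prod_i[l_i,u_i]\ \Big|\ \sum_iy_i=0,\ \ y_i\notin B_i\text{ for at most one }i\Big\}.$$

**Lemma 9.** *The set $Y=Y(B_1,\dots,B_d)$ is non-empty if and only if $\sum_il_i\le0\le\sum_iu_i$. It can be listed with delay and space polynomial in the encoding length of the sets $B_i$.*

*Proof.* Renumber so that $u_1-l_1\ge\dots\ge u_d-l_d$. If a compact interval $H$ has length at least $u_i-l_i$, then $H+l_i$ and $H+u_i$ meet, and so $H+B_i=H+[l_i,u_i]$. By induction,

$$[l_j,u_j]+\sum_{i>m}B_i=[l_j,u_j]+\sum_{i>m}[l_i,u_i]\qquad(1\le j\le m\le d).\tag{2}$$

Let $Y_j$ consist of the $y\in Y$ with $y_i\in B_i$ for all $i\ne j$. Then $Y=\bigcup_jY_j$. For $1\le j\le d$, call a prefix $(y_1,\dots,y_{j-1})\in\prod_{i<j}B_i$ *live* if

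$$-\sum_{i<j}y_i\in\sum_{i\ge j}[l_i,u_i].$$

By (2) with $m=j$, a prefix is live exactly when it extends to an element of $Y_j$.

To list these extensions, choose $y_{j+1},\dots,y_d$ by backtracking and determine $y_j$ last from the equation. By (2), an interval test decides whether a partial choice can be completed. The backtracking therefore has polynomial delay. For the empty prefix it lists $Y_1$. This also shows that the condition for non-emptiness is sufficient, and its necessity is clear.

Every initial part of a live prefix is live. So the live prefixes form a tree of depth less than $d$. Traverse it depth first and run the backtracking at every node. Every node yields an extension, so the process has polynomial delay. It emits each $y$ once for every $j$ with $y\in Y_j$.

An element of two different sets $Y_j$ has $y_i\in B_i$ for all $i$ and hence lies in $Y_1$. Thus each element of $Y\setminus Y_1$ is emitted once. Replace the at most $d|Y_1|$ other emissions by blanks, and apply Lemma 7(a) with $\mathcal A=Y_1$ and $\rho=d$. ∎

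**Lemma 10.** *For a point frame $\varphi$, the set $U(\varphi)$ can be listed within the bounds of Theorem 5.*

*Proof.* Let the base be $\{\pi\}$. Call a state of segment $i$ *admissible* if it has pressure $\pi$ and, in case $i\in J$, is supported in $T^i$. We single out two kinds of admissible states, according to their support $S$.

- The state is a *knot* if $e(S)=0$.
- It is *movable* if $e(S)=1$ and the flow is not constant on the line of vectors supported in $S$ with sum $1$ and pressure $\pi$.

Every member of $U(\varphi)$ is a tuple of admissible states with total flow zero. Let $\lambda$ be any such tuple. Points of $E(\lambda)$ near $\lambda$ are non-negative, so their pressure lies in the base. Thus the pressure is constant on $E(\lambda)$. By Lemma 2, $\lambda\in U(\varphi)$ if and only if all its states are knots, or one is movable and the others are knots.

Let $K_i(t)$ and $M_i(t)$ be the sets of knots and of movable states of segment $i$ with flow $t$. Their supports are pieces. Each piece is the support of at most one such state, which is found by solving a linear system. So these sets can be computed in polynomial time.

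The flows of the admissible states of segment $i$ form at most $\kappa_i$ disjoint compact intervals. For $i\notin J$ this is the definition of $\kappa_i$, and for $i\in J$ there is just one interval. These components can be computed by linear programming over the cells, or over $T^i$.

Let $H$ be a component and $t\in H$. Choose an admissible state with flow $t$ and inclusion-minimal support $S$. The vectors $(1,p_j,q_j)$, $j\in S$, are linearly independent, since moving along a dependency would shrink the support. Hence this state is a knot or is movable, and

$$K_i(t)\cup M_i(t)\ne\emptyset\qquad(t\in H).\tag{3}$$

The flow of a movable state can be both increased and decreased. So the ends of $H$ are flows of knots.

For a choice $\gamma=(H_1,\dots,H_d)$ of one component per segment, let $B_i^\gamma$ be the set of flows of knots of segment $i$ that lie in $H_i$. Put $Y^\gamma=Y(B_1^\gamma,\dots,B_d^\gamma)$. These sets are pairwise disjoint.

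For $y\in\prod_iH_i$ with $\sum_iy_i=0$, the members of $U(\varphi)$ with flow vector $y$ form the disjoint union

$$\prod_iK_i(y_i)\ \cup\ \bigcup_{j=1}^d\Big(M_j(y_j)\times\prod_{i\ne j}K_i(y_i)\Big),\tag{4}$$

with the factors placed in their natural order. By (3), this union is non-empty exactly when $y\in Y^\gamma$. In particular,

$$\sum_\gamma|Y^\gamma|\le|U(\varphi)|.\tag{5}$$

By Lemma 9, $Y^\gamma$ is non-empty exactly when $\sum_i\max H_i\ge0\ge\sum_i\min H_i$. List these choices $\gamma$ by Lemma 8. For each of them list $Y^\gamma$ by Lemma 9, and for each $y$ list the products in (4). Every listed $\gamma$ and every listed $y$ leads to an output, so the delay is polynomial. ∎

The next lemma is the central step. It uses reverse search [4] and the dominance rule familiar from multiple-choice knapsack problems [9]. The roots of the search are minimal solutions of one knapsack inequality, a classical object of enumeration [10]. The point is that (5) bounds the work of finding them, including the work spent on candidates that violate the second inequality.

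**Lemma 11.** *For a line frame $\varphi$, the set $U(\varphi_L)\cup W(\varphi)$ can be listed within the bounds of Theorem 5.*

*Proof.* The two sets are disjoint, because their pressures lie in $\{L\}$ and $(L,R)$, respectively. We construct a process with polynomial delay that emits every crossing selection once and at most $|U(\varphi_L)|$ blanks. The claim then follows from Lemma 10 and Lemma 7(a).

We use the notation of the proof of Lemma 10 for the point frame $\varphi_L$.

*1) Splitting by components.* For every option $S$, the state $\mu(S,L)$ is a knot for $\varphi_L$, and its flow is $a(S)$. Group the options of each segment by the component containing $a(S)$. For a non-empty group $G$ put

$$g(G)=\max_{S\in G}a(S),\qquad h(G)=\min_{S\in G}b(S).$$

A product $G_1\times\dots\times G_d$ of groups can contain a crossing selection only if

$$\sum_ig(G_i)>0>\sum_ih(G_i).\tag{6}$$

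List the choices satisfying (6) by Lemma 8. Fix one of them, and let $\gamma$ be the corresponding choice of components. In steps 2 and 3 all selections belong to $G_1\times\dots\times G_d$.

*2) A forest on the crossing selections.* Say that a pair $(a',b')$ dominates a different pair $(a,b)$ if $a'\ge a$ and $b'\le b$. In each group $G_i$, take one option for every undominated pair $(a(S),b(S))$ and sort these options by increasing $a$. We call the resulting sequence the *chain* of $G_i$. Both $a$ and $b$ increase strictly along it. Its first member has $b=h(G_i)$ and its last has $a=g(G_i)$.

For an option $S$ outside the chain, fix a chain member $S^-$ with $a(S^-)\ge a(S)$ and $b(S^-)\le b(S)$. For a chain member $S$ other than the first, let $S^-$ be its predecessor. To *lower* a selection $x$ at $i$ is to replace $x_i$ by $x_i^-$. Lowering never increases $b(x)$.

The *parent* of a crossing selection is obtained by lowering at the least index for which the result is defined and crossing. A crossing selection without a parent is a *root*. Coordinate $i$ can be lowered at most $|G_i|$ times, so this defines a forest of polynomial depth.

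A child differs from its parent in one coordinate. Hence all children of a selection can be found in polynomial time by trying every such change. Given a root, depth-first search lists its tree with polynomial delay and space.

*3) Finding the roots.* Lowering a coordinate outside its chain preserves the crossing property. So every coordinate of a root lies on its chain. Let $x^0$ be the selection of the first chain members. By (6), $b(x^0)<0$.

Suppose first that $a(x^0)>0$. Then $x^0$ is crossing, and every selection $x$ on the chains has $a(x)>0$. Every other crossing selection therefore has a parent. So $x^0$ is the only root, and we list its tree without emitting blanks.

Now suppose that $a(x^0)\le0$. Let $B_i'$ be the set of $a$-values on the chain of $G_i$, and put $Y'=Y(B_1',\dots,B_d')$. By (6) and Lemma 9, $Y'$ is non-empty. Since $B_i'\subseteq B_i^\gamma$ for all $i$, we also have

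$$Y'\subseteq Y^\gamma.\tag{7}$$

Let $x$ be a root. Then $x\ne x^0$, and we let $j$ be the first index at which they differ. Lowering at $j$ keeps $b$ negative but does not give a crossing selection. Hence

$$a(x)-a(x_j)+a(x_j^-)\le0<a(x).$$

Put $y_i=a(x_i)$ for $i\ne j$ and $y_j=a(x_j)-a(x)$. Then $\sum_iy_i=0$ and

$$a(x_j^-)\le y_j<a(x_j).$$

Thus $y\in Y'$. The pair $(y,j)$ determines $x$. For $i\ne j$, the option $x_i$ is the chain member with $a$-value $y_i$. The option $x_j$ is the first chain member whose $a$-value exceeds $y_j$.

Accordingly, we list $Y'$ by Lemma 9. For each $y$ we emit one blank and then try this reconstruction for $j=1,\dots,d$. If it gives a root whose first difference from $x^0$ is at $j$, we list the tree of that root.

Every root is found, as shown above. It is found only once, because it determines $j$ and the entries $y_i$ for $i\ne j$, and these determine $y_j$.

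*4) The bounds.* Every choice satisfying (6) produces at least one emission, namely $x^0$ or a blank. The process therefore has polynomial delay. Apart from the tables of Lemma 8, it uses polynomial space. Different choices of groups give different $\gamma$. By (7) and (5), the number of blanks is at most

$$\sum_\gamma|Y^\gamma|\le|U(\varphi_L)|.\qquad∎$$

*Proof of Theorem 5.* There are polynomially many pieces and hence, for fixed $k$, polynomially many frames. Linear programming decides whether a base is a point or an interval and finds its ends. A rigid piece $S$ spans $[L,R]$ exactly when $L,R\in C(S)$ and the midpoint has positive barycentric coordinates. So step 1 of Algorithm 4 takes polynomial time, as does finding all options.

By Lemma 6, the sets in steps 2 and 3 have union $V$. Lemmas 10 and 11 list them within the required bounds, and we carry out all their preprocessing first.

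Membership of a vertex in $U(\varphi)$ is read off from its supports. Since a vertex is determined by its supports, it lies in $W(\varphi)$ exactly when they form a crossing selection. Thus Lemma 7(b) applies. The preprocessing time and the space are sums over polynomially many frames.

All numbers have polynomial encoding length. The ends of the bases, the knots and their flows come from linear systems in the input. Each entry of a vector $y$ is the flow of a knot or minus a sum of $d-1$ such flows. Each output requires at most one further linear system per segment, together with one linear equation for the pressure. ∎

**Example 12.** Let $k=1$ and $r\ge1$, and give every segment a single triangle in the $(p,q)$-plane.

- Take $r$ segments with corners $(0,0),(1,0),(1,1)$.
- Take $r$ segments with corners $(0,0),(0,1),(1,0)$.
- Take one more segment whose triangle contains $[0,1]\times[-2r,0]$.

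The last state is determined affinely by the others. So $P$ is affinely isomorphic to

$$\{(\pi,y,z)\in\mathbb R^{1+2r}\mid 0\le y_i\le\pi,\ \ 0\le z_i\le1-\pi\text{ for all }i\}.$$

This is the join of two $r$-cubes. It has $2^{r+1}$ vertices, and every vertex of one cube is adjacent to every vertex of the other. A method that follows all edges therefore needs more than $4^r=|V|^2/4$ steps. The algorithm of [1] solves at least $3^{2r+1}$ systems. Since $\kappa=1$, Algorithm 4 takes time $2^r\operatorname{poly}(r)$ and polynomial space.

### 3.2 Separation and the number of vertices

In [1] the vertices serve as the constraints of a linear program that produces a cut. With Theorem 5 they need not be stored.

**Corollary 13.** *For fixed $k$, linear optimisation and exact separation over $\operatorname{conv}P$ take time $(\sqrt\kappa+|V|)\cdot\operatorname{poly}(s)$ and space $\sqrt\kappa\cdot\operatorname{poly}(s)$. Here $s$ includes the objective or the point to be separated.*

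*Proof.* To optimise, run Algorithm 4 and keep the best vertex. Now use the theorem of Grötschel, Lovász and Schrijver [11, Theorem 6.4.9]. For a rational polytope with a known bound on the encoding length of its vertices, each of strong optimisation and strong separation is solvable in polynomial time given an oracle for the other. By Lemma 2, every vertex is the unique solution of a linear system in the input data, so a polynomial bound is available. ∎

For pipes on regular grids we can make the time bound explicit.

**Lemma 14.** *Let $k=1$, and let every segment be a pipe on an $m\times m$ grid, $m\ge2$, with each rectangle cut by a diagonal. Suppose the grid values of the node pressure increase strictly with the inlet pressure and do not increase with the flow. Then $\kappa=1$ and*

$$|V|=O\big(d^2m^4(4m)^d\big).$$

*Proof.* The argument of Example 1(b) gives $\kappa=1$.

Fix a segment and a pressure $\pi$. A rigid support of a state at $\pi$ is either a grid point of pressure $\pi$ or an edge whose ends lie strictly on opposite sides of $\pi$. We count these supports.

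- Each of the $m$ grid lines in the direction of the inlet pressure carries at most one. This accounts for all grid points.
- Each of the other $m$ grid lines carries at most one such edge.
- The rectangles form $2m-3$ diagonal rows, in each of which the corner of highest pressure of one rectangle is the corner of lowest pressure of the next. Each row contains at most one such diagonal.

So there are fewer than $4m$ rigid supports at $\pi$.

The at most $dm^2$ grid pressures divide the real line into $O(dm^2)$ points and open intervals. On each of these parts the available rigid supports stay the same. A vertex is determined by its supports. At most one support is not rigid, and there are $O(dm^2)$ choices for it. The bound follows. ∎

For these grids, enumeration and separation thus take time $(4m)^d\operatorname{poly}(s)$ and polynomial space. The algorithm of [1] solves at least $m^{2d}$ systems.

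## 4 Complexity Results

Polynomial delay includes deciding in polynomial time whether $P$ is empty. The following routine reductions show that, unless $\mathsf P=\mathsf{NP}$, none of the restrictions in the second part of Theorem 5 can simply be dropped.

**Proposition 15.** *Deciding whether $P\ne\emptyset$ is NP-hard in each of the following cases:*

(a) *$k=1$ and $\kappa$ is unrestricted;*

(b) *$\kappa=1$ and $k$ is part of the input;*

(c) *$k=1$ and all non-empty flow ranges are connected, but flows are vectors in $\mathbb Q^2$, so that there are two conservation equations.*

*Moreover, linear optimisation over $P$ is NP-hard for $k=\kappa=1$.*

*Proof.* Take an instance of Subset Sum with positive integers $w_1,\dots,w_n$, $n\ge2$, and a target $0\le t\le\sum_iw_i$.

(a) Set all pressures to zero. Segment $i\le n$ has two one-point cells, with flows $0$ and $w_i$. A last segment has the fixed flow $-t$. Then $P\ne\emptyset$ exactly when the instance is solvable. If cells must have at least two points, as in [1], duplicate each grid point.

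(b) Set all flows to zero, and let $\Delta=\{\pi\in\mathbb R^{2n}\mid\pi\ge0,\ \sum_j\pi_j=n\}$. For each $i\le n$ take a segment whose two cells are the vertex sets of the facets $\pi_i=0$ and $\pi_{n+i}=0$ of $\Delta$. For each of the equations

$$\pi_i+\pi_{n+i}=1\quad(i\le n),\qquad\sum_{i\le n}w_i\pi_i=t,$$

take a segment whose only cell is the vertex set of the corresponding section of $\Delta$. Each section has $O(n^2)$ vertices, which lie on edges of $\Delta$. The pressures common to all segments are exactly the vectors $(z,\mathbf 1-z)$ with $z\in\{0,1\}^n$ and $\sum_iw_iz_i=t$.

(c) Set all pressures to zero. Segment $i\le n$ has grid points with flows $(0,0)$, $(w_i/2,1)$ and $(w_i,0)$, and its cells are the two consecutive pairs. A last segment has the fixed flow $(-t,0)$. The second conservation equation forces every middle point to have weight zero. The first equation is then the Subset Sum equation.

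For the final claim, use the data of (c) but treat the second flow coordinate as a cost. Then $\kappa=1$, and the minimum cost is zero exactly when the instance is solvable. ∎

By the last claim and [11, Theorem 6.4.9], the time in Corollary 13 cannot be made polynomial in $s$ alone, even for $\kappa=1$, unless $\mathsf P=\mathsf{NP}$.

In construction (a) we have $\kappa=2^n$. Replacing $\sqrt\kappa$ by $\kappa^\theta$ in Theorem 5 would therefore solve Subset Sum in time $2^{\theta n}$ times a polynomial. Exponents slightly below $1/2$ have recently been obtained for that special case [12, 13], and we do not claim that our exponent is optimal.

## 5 Conclusions

When the flow ranges have no gaps, the vertices of the node polyhedron can be listed with polynomial delay and polynomial space at any degree. The total time is then optimal up to a polynomial factor. For arbitrary set conditions, the only additional cost is preprocessing time and space $\sqrt\kappa\cdot\operatorname{poly}(s)$. Both statements hold for one conservation equation and any fixed number of shared quantities.

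We have not tried to minimise the degrees of the polynomials, and we have not implemented the algorithm. We leave open whether polynomial delay is possible for several conservation equations when the flow ranges are convex, a case relevant to gas mixtures.
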